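# Particle Number Thresholds for Partially Observed Time-Changed SDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many particles are needed to estimate the likelihood of $T$ noisy observations of a $d$-dimensional SDE that is time-changed by an inverse $\alpha$-stable subordinator. The time change can be simulated exactly by storing either its age or its overshoot. The two simulators produce paths with the same law, yet we show that they lead to particle filters of very different cost. With the age, the threshold for the number of particles is $T$ if $d=1$, $T(\log T)^{1/\alpha}$ if $d=2$ and $T^{d/2}$ if $d\ge3$, and no exact simulator gives a bootstrap filter with a lower threshold. With the overshoot it is $T^{\max\{2,\,1+\alpha+d/2\}}$, except when $(d,\alpha)=(1,1/2)$, where it is $T^2\log T\sqrt{\log\log T}$. The ratio of the estimated to the true likelihood tends to one above the threshold and to zero below it. The same thresholds govern the acceptance rate of particle marginal Metropolis–Hastings.

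## 1 Introduction

A diffusion run on the clock of an inverse subordinator alternates between bursts of motion and *traps*, which are intervals of heavy-tailed length on which it does not move. Such processes are standard models of sub-diffusion in physics [19] and finance [16]. The clock can be sampled exactly on a grid [5], and computable filters are available for some special signals [14].

In this article we consider the case where the process is observed with noise at times $1,\dots,T$. Zhao and Jasra [22] develop particle methods for parameter estimation in this model and bound the cost of a multilevel estimator for fixed $T$. They do not study how the number of particles $N$ must grow with $T$. The usual rule is to take $N$ proportional to $T$. It has been justified under mixing or drift conditions [1, 3, 6, 21], and it is used on empirical grounds for hidden semi-Markov models [2]. Those conditions fail here, because a single trap occupies a positive fraction of the record.

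There is a second issue. The algorithms of [22] are written in terms of a transition kernel for the inverse subordinator. That process is not Markov, so each particle must carry an extra variable. This can be the time already spent in the current trap (the *age*) or the time remaining in it (the *overshoot*). Both give exact simulators, and for plain simulation the overshoot is the more convenient [5, Remark 2.6]. It is natural to ask whether the choice matters inside a particle filter.

Our contributions are as follows. For both simulators, every $\alpha\in(0,1)$ and every $d\geq1$, we find the exact order of $N$ at which the likelihood estimator passes from collapse to consistency. The two orders differ by at least a factor $T$ when $d=1$, and by a larger factor when $d\ge2$. We prove that the age is optimal among all exact simulators. We then deduce the corresponding statement for particle marginal Metropolis–Hastings (PMMH). To our knowledge, no necessary or sufficient polynomial rate was previously available for this model.

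The closest earlier result is [8, Theorem 4]. It shows that the asymptotic variance of a particle filter for a static $p$-dimensional parameter grows like $t^{p/2}$, when $N\to\infty$ is taken first. The position in a trap acts as such a parameter. Here, however, there are of order $T^\alpha$ traps with unobserved endpoints, and $N$ and $T$ grow together. The qualitative benefit of marginalizing or refreshing a coordinate is also known; see [8, Theorem 3], [12] and, for pending arrival times, the variable rate filters of [13]. Our proofs borrow three ideas. The first is that sample sizes are set by typical likelihood ratios rather than by variances [7]. The second is Shtarkov's integral of a maximized likelihood [20]. The third is the use of multiscale scan statistics, as in [10].

Section 2 states the problem and Section 3 describes the algorithms. Section 4 contains the results, which are proved in Appendix A.

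## 2 Problem formulation

### 2.1 Model

Fix $\alpha\in(0,1)$. Let $D$ be a subordinator with $\mathbb E[e^{-\lambda D_s}]=e^{-s\lambda^\alpha}$, let $L_t=\inf\{s:D_s>t\}$, and let $B$ be an independent $d$-dimensional Brownian motion. The latent process solves

$$dX_t=a_\theta(X_t)\,dL_t+\sigma_\theta(X_t)\,dB_{L_t},\qquad X_0=x_0\in\mathbb R^d. \tag{2.1}$$

Thus $X_t=Z_{L_t}$, where $Z$ is the ordinary diffusion with the same coefficients [15]. We observe

$$Y_k=X_k+\varepsilon_k,\qquad k\ge1,$$

where the $\varepsilon_k$ are i.i.d. $\mathcal N(0,\nu^2I_d)$ and independent of $(D,B)$. The constant $\nu>0$ may depend on $\theta$. We write $G(x,\cdot)$ for the $\mathcal N(x,\nu^2I_d)$ density and $p_\theta(y_{1:T})=\mathbb E_\theta[\prod_{k=1}^TG(X_k,y_k)]$ for the likelihood. We make one assumption.

**(A1)** For each $\theta$, the functions $a_\theta$ and $\sigma_\theta$ are bounded and Lipschitz, and $\sigma_\theta\sigma_\theta^\top$ is uniformly positive definite.

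This covers, for example, the log-price in the sub-diffusive Black–Scholes model. The diffusion $Z$ may be recurrent or transient.

### 2.2 Bayesian Parameter Estimation

Given a prior density $\overline\pi$, the target is $\pi(\theta)\propto p_\theta(Y_{1:T})\overline\pi(\theta)$. As in the experiments of [22], $\alpha$ is known. For a proposal density $\mathsf q$, put $\Pi(\theta,\theta')=\pi(\theta)\mathsf q(\theta,\theta')$. The Metropolis–Hastings algorithm with exact likelihoods has stationary acceptance rate

$$\mathsf{acc}=\iint\min\{\Pi(\theta,\theta'),\Pi(\theta',\theta)\}\,d\theta\,d\theta'.$$

PMMH [1] replaces the likelihood by an unbiased estimator $\widehat p^{\,N}_\theta$. With $W_\theta=\widehat p^{\,N}_\theta/p_\theta(Y_{1:T})$, its stationary acceptance rate is

$$\mathsf{acc}_N=\iint\mathbb E\big[\min\{\Pi(\theta,\theta')W_\theta,\ \Pi(\theta',\theta)W_{\theta'}\}\,\big|\,Y_{1:T}\big]\,d\theta\,d\theta', \tag{2.2}$$

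where the two estimators are independent given the data. We drop $\theta$ from the notation when it is fixed.

## 3 Methodology

### 3.1 On the Inverse Subordinator

The age and the overshoot are

$$A_t=t-D_{L_t-},\qquad O_t=D_{L_t}-t,\qquad A_0=O_0=0.$$

Both $(L,A)$ and $(L,O)$ are Markov [17], and Algorithms 1 and 2 of [5] sample them exactly. The clock is constant on $[t,t+O_t]$ and then starts afresh. Moreover

$$\mathbb P(O_t>o\mid L_u,\ u\le t)=\Big(\frac{A_t}{A_t+o}\Big)^{\alpha}. \tag{3.1}$$

### 3.2 Time Discretization

At level $\mathtt l\in\mathbb N_0$, equation (2.1) is replaced by the Euler–Maruyama scheme with step $\Delta=2^{-\mathtt l}$ and the exact clock:

$$X_{t+\Delta}=X_t+a_\theta(X_t)(L_{t+\Delta}-L_t)+\sigma_\theta(X_t)(B_{L_{t+\Delta}}-B_{L_t}).$$

Level $\mathtt l=\infty$ stands for (2.1) itself. We fix one level $\mathtt l\in\mathbb N_0\cup\{\infty\}$, and the latent process, the data and the likelihood all refer to that level. For constant coefficients the levels coincide.

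### 3.3 Sampling Algorithms

An *exact simulator* is a Markov chain $(\xi_k)_{k\ge1}$ on a standard Borel space such that $(X_k,L_k)$ is a function of $\xi_k$ and $(X_k,L_k)_{k\geq1}$ has the law of the model. The *age simulator* is $\xi_k=(X_k,L_k,A_k)$. The *overshoot simulator* is $\xi_k=(X_k,L_k,O_k)$. The filter below is the unconditional version of [22, Algorithm 1].

> **Algorithm 1** (bootstrap particle filter).
> 1. Sample $\xi_1^1,\dots,\xi_1^N$ independently from the law of $\xi_1$.
> 2. For $k=1,\dots,T-1$, and independently for $i=1,\dots,N$: choose an index $j$ with probability proportional to $G(X_k^j,Y_k)$, and extend the path $\xi^j_{1:k}$ by one step of the simulator to obtain the new path $\xi^i_{1:k+1}$.
> 3. Return $\widehat p^{\,N}=\prod_{k=1}^T\frac1N\sum_{i=1}^NG(X_k^i,Y_k)$, where $X_k^i$ is the position of particle $i$ of generation $k$.

An implementation based on the overshoot is easily converted to one based on the age. By (3.1), it suffices to record the age and, after each resampling, to reset each particle's overshoot to $A_k(U^{-1/\alpha}-1)$ with an independent uniform variable $U$.

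## 4 Theoretical Result

Define

$$N_T^{\rm age}=\begin{cases}T,&d=1,\\ T(\log T)^{1/\alpha},&d=2,\\ T^{d/2},&d\ge3,\end{cases}\qquad N_T^{\rm over}=\begin{cases}T^2,&d=1,\ \alpha<\frac12,\\ T^2\log T\sqrt{\log\log T},&d=1,\ \alpha=\frac12,\\ T^{1+\alpha+d/2},&\text{otherwise.}\end{cases}$$

Below, $N=N(T)$ is any sequence of positive integers and $W=\widehat p^{\,N}/p(Y_{1:T})$. Limits are taken as $T\to\infty$, in probability with respect to the data and the algorithm.

**Theorem 4.1.** *Assume (A1), and let the data be generated by the model.*

1. *For the age simulator, $W\to1$ if $N/N_T^{\rm age}\to\infty$.*
2. *For every exact simulator, $W\to0$ if $N/N_T^{\rm age}\to0$.*
3. *For the overshoot simulator, $W\to1$ if $N/N_T^{\rm over}\to\infty$, and $W\to0$ if $N/N_T^{\rm over}\to0$.*

**Corollary 4.1.** *Assume (A1). Let $\theta$ be drawn from the prior and the data from $p_\theta$. Let $\mathsf q$ be any proposal density, possibly depending on $T$ and on the data. In the cases where Theorem 4.1 gives $W\to1$, we have $\mathsf{acc}_N-\mathsf{acc}\to0$. In the cases where it gives $W\to0$, we have $\mathsf{acc}_N\to0$.*

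The linear rule therefore has the correct order only in dimension one, and there it depends on the choice of simulator. For $d=1$ and $\alpha=3/4$, the values used in [22], the two thresholds are $T$ and $T^{9/4}$.

The following informal picture explains the rates. Suppose that a trap of length $\ell$ is followed by one of length $m$. A particle leaves the first at the right time with probability about $1/\ell$. It lands within $m^{-1/2}$ of the right position with probability about $m^{-d/2}$. The threshold $N_T^{\rm age}$ is the largest value of $\ell m^{d/2}$ among about $T^\alpha$ such pairs. The logarithm at $d=2$ arises because the product $\ell m$ has tail $t^{-\alpha}\log t$.

A particle that carries its overshoot must also guess the end of a trap on entering it. After $n$ steps in a trap of length of order $T$, the fraction of particles with the right position and end is about $T^{-1}(n/T)^{\alpha+d/2}$. These particles must survive every resampling, which leads to the sum of the reciprocal fractions over $n\le T$. In the critical case all scales contribute, and fluctuations of the running mean of the noise give the factor $\sqrt{\log\log T}$.

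The theorem concerns well-specified data, a fixed level and multinomial resampling at every step. We make no claim about other resampling schemes or about proposals that look ahead in the data.

## Appendix A. Proof of Main Result

Constants $c,C>0$ may change from line to line. They depend on the model and the level, but not on $T$ or $N$. Further dependence is shown by subscripts. A *dyadic* number is an element of $\{1,2,4,\dots\}$. Conditioning on $Y$ means conditioning on $Y_{1:T}$, and $T$ is assumed large.

### A.1 Two Criteria for the Particle Filter

Let $\eta_k$ be the law of $\xi_{1:k}$ given $Y_{1:k-1}$. For a bounded function $f\geq0$ of $(\xi_{1:T},y_{1:T})$, put

$$h_k^f(\xi_{1:k},y)=\mathbb E\Big[f(\xi_{1:T},y)\prod_{j=k}^TG(X_j,y_j)\,\Big|\,\xi_{1:k}\Big],\qquad r_k^f=\frac{h^f_k(\cdot,Y)}{p(Y_{k:T}\mid Y_{1:k-1})}.$$

We write $r_k$ when $f=1$. Inside a probability, $r_k$ is evaluated at the path that generated the data, unless a particle is indicated.

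The law of $\xi_{1:k}$ given $Y$ is $r_k\eta_k$. So if $\mathcal E$ is an event determined by $(\xi_{1:k},Y)$, and $\eta_k(\mathcal E)$ is the measure of its section at $Y$, then

$$\mathbb P(\mathcal E,\ r_k\le t)\le t\,\mathbb E[\eta_k(\mathcal E)]. \tag{A.1}$$

Let $V_k$ be the product of the first $k$ factors of $\widehat p^{\,N}$ divided by $p(Y_{1:k})$, with $V_0=1$. The $k$th factor is a probability density in $Y_k$. Hence $V_k$ is a martingale for the filtration generated by $Y_{1:k}$ and the first $k+1$ generations of particles.

Next let $\mathcal H_k$ be generated by all of $Y$ and the first $k$ generations. One step of Algorithm 1 shows that

$$W_0(f)=\mathbb E[f\mid Y],\qquad W_k(f)=\frac{V_{k-1}}N\sum_{i=1}^Nr_k^f(\xi^i_{1:k})$$

is an $\mathcal H_k$-martingale. We write $W_k=W_k(1)$, so that $W_T=V_T=W$. We also use the unbiasedness identity $\mathbb E[V_{k-1}g(\xi^1_{1:k})\mid Y]=\eta_k(g)$; see [9].

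**Lemma A.1.** *Let $E$ be an event determined by $(\xi_{1:T},Y)$. Suppose that $h_k^{1_E}(\xi_{1:k},y)\le\bar h_k(y)$ for all $\xi_{1:k}$ and $y$, and set*

$$\mathsf S=\sum_{k=1}^T\mathbb E\int\bar h_k(Y_{1:k-1},y_{k:T})\,dy_{k:T}.$$

*Then for all $\zeta,\lambda>0$,*

$$\mathbb P(|W-1|>2\zeta)\le\frac{2\,\mathbb P(E^c)}\zeta+\frac1\lambda+\frac{\lambda\,\mathsf S}{N\zeta^2}.$$

*Proof.* Put $f=1_E$. The variable $W_T(1-f)-W_0(1-f)$ has $L^1$ norm at most $2\mathbb P(E^c)$. Outside an event of probability at most $1/\lambda$ we have $\max_kV_k\le\lambda$, and then

$$W_T(f)-W_0(f)=\sum_k1\{V_{k-1}\le\lambda\}\,(W_k(f)-W_{k-1}(f)).$$

The particles of generation $k$ are i.i.d. given $\mathcal H_{k-1}$. So the right side has second moment at most $\lambda N^{-1}\sum_k\mathbb E[\eta_k((r_k^f)^2)]$. Since $\eta_k(r_k^f)\le1$, we have $\eta_k((r_k^f)^2)\le\bar h_k(Y)/p(Y_{k:T}\mid Y_{1:k-1})$. The expectations of these bounds sum to $\mathsf S$. Markov's inequality completes the proof. ∎

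**Lemma A.2.** *If $\Sigma_M:=N^{-1}\sum_{k\le T}r_k1\{r_k>M\}\to\infty$ in probability for every fixed $M$, then $W\to0$.*

*Proof.* Fix $\zeta\in(0,1)$, take $M=2\zeta^{-2}$, and let

$$\Omega_k=\{V_j\ge\zeta\text{ and }W_j\le1/\zeta\text{ for all }j\le k\}\in\mathcal H_k.$$

Optional stopping for the two martingales gives $\mathbb P(W>\sqrt\zeta,\ \Omega_T^c)\le\sqrt\zeta+\zeta$. It therefore suffices to show that $\mathbb E[W1_{\Omega_T}]\to0$.

Put $u_k=V_{k-1}r_k(\xi_k^1)/N$. Its mean given $\mathcal H_{k-1}$ is $\bar u_k=W_{k-1}/N$. With $\varphi(t)=e^{-t}-1+t\geq0$,

$$\mathbb E[e^{-W_k}\mid\mathcal H_{k-1}]=e^{-W_{k-1}}\big(1+\mathbb E[\varphi(u_k-\bar u_k)\mid\mathcal H_{k-1}]\big)^N.$$

Using $(1+x)^N\geq1+Nx$ and summing over $k$, we obtain

$$N\sum_k\mathbb E\big[e^{-W_{k-1}}\varphi(u_k-\bar u_k)\big]\le1.$$

Let $f_k=\min\{r_k/N,1\}\,1\{r_k>M\}$. On $\Omega_{k-1}$, the inequality $r_k(\xi^1_k)>M$ implies $u_k\ge2\bar u_k$. Since $\varphi(t)\ge ct\min\{t,1\}$ for $t\ge0$, it follows that $\varphi(u_k-\bar u_k)\ge c\zeta u_kf_k(\xi_k^1)$ on $\Omega_{k-1}$. Also

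$$N\,\mathbb E[u_kf_k(\xi_k^1)\mid\mathcal H_{k-1}]=\mathbb E[W_T(f_k)\mid\mathcal H_{k-1}].$$

Hence $\mathbb E[1_{\Omega_T}W_T(\sum_kf_k)]\le C_\zeta$.

On $\Omega_T$, every particle of generation $k$ has $r_k/N\le W_k/V_{k-1}\le\zeta^{-2}$. So $\Sigma_M\le\zeta^{-2}\sum_kf_k$ along every ancestral line. Splitting the final paths according to whether $\Sigma_M\le\lambda$ gives

$$\mathbb E[W1_{\Omega_T}]\le\mathbb P(\Sigma_M\le\lambda)+C_\zeta/\lambda.$$

Let $T\to\infty$ and then $\lambda\to\infty$. ∎

### A.2 The Transition Densities and the Clock

Put $\delta_k=L_k-L_{k-1}$. Call $k$ *active* if $\delta_k>0$. If $k$ is not active then $X_k=X_{k-1}$.

**Lemma A.3.** *Condition on $L$. If $\delta_k=\delta>0$, the transition from $X_{k-1}=x$ to $X_k$ has a density $q(x,z)$ with*

$$q(x,z)\le\bar q_\delta(z-x):=C(1+\delta)^C\delta^{-d/2}\exp\Big\{-\frac{|z-x|^2}{C\delta(1+\delta)}\Big\}.$$

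*If $\delta\in[1,2]$ and $|z-x|\le R$, then $q(x,z)\ge c_R$. Finally, if $L_k-L_j\ge1$, then $\mathbb P(|X_k-X_j|\le r\mid L)\le Cr^c$ for all $r>0$.*

*Proof.* Under (A1) and for $0<\delta\le2$, the transition density of $Z$ lies between $C^{-1}\delta^{-d/2}e^{-C|z-x|^2/\delta}$ and $C\delta^{-d/2}e^{-|z-x|^2/(C\delta)}$; see [18]. For $\delta>2$, apply the upper bound over the last unit of time and use $\mathbb P(|Z_{\delta-1}-Z_0|>r)\le Ce^{-r^2/(C\delta^2)}$. This proves the density bounds for $\mathtt l=\infty$.

An Euler step with clock increment $0<\delta'\le\delta$ has density at most $C(1+\delta)^{d/2}$ times that of $\mathcal N(x,C\delta'(1+\delta)I_d)$. If $\delta\le2$, it also has density at least $c$ times that of $\mathcal N(x,c\delta'I_d)$. Convolving at most $2^{\mathtt l}$ such bounds proves the finite-level case.

For the last claim, write $X_k=Z_{L_k}$, where $Z$ is the diffusion or the continuous interpolation of the Euler scheme. The first coordinate $Z^1$ is an Itô process with drift $|b|\le C_0$ and variance rate $\varsigma\in[c_1,C_1]$. Let $\beta=1/(1+2C_1)$ and $F(t,x)=t^{-\beta c_1}e^{-\beta x^2/t}$. Differentiation gives

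$$-\partial_tF+b\,\partial_xF+\tfrac12\varsigma\,\partial_x^2F\le C_0^2F.$$

Itô's formula on $[L_k-1,L_k]$ then yields $\mathbb E[F(r^2,Z^1_{L_k}-Z^1_{L_j})\mid L]\le e^{C_0^2}$. Since $F(r^2,x)\ge cr^{-2\beta c_1}$ for $|x|\le r$, the claim follows. ∎

Let $\mathcal F_k$ be generated by $(L_t)_{t\le k}$ and $(X_j,O_j)_{j\le k}$. Almost surely, $s$ is active if and only if $O_{s-1}<1$, which is an $\mathcal F_{s-1}$-event. For active $s$ put

$$v_s=1-O_{s-1},\qquad m_s=\lceil O_s\rceil,\qquad s^+=s+m_s.$$

Then $s^+$ is the next active time and $v_{s^+}=m_s-O_s$. Given $\mathcal F_{s-1}$, the pair $(\delta_s,O_s)$ has the law of $(L_v,O_v)$ with $v=v_s$. By the compensation formula [4, Chapter III], its density is

$$\phi_v(\delta,o)=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^vg_\delta(x)\,(v-x+o)^{-1-\alpha}\,dx,$$

where $g_\delta$ is the density of $D_\delta$.

**Lemma A.4.**

1. *For $b\geq1$, $\mathbb E\#\{k\le T:A_k\le b\}\le CT^\alpha b^{1-\alpha}$. For integers $1\le\ell\le T$, the expected number of blocks $((i-1)\ell,i\ell]$, $i\le\lceil T/\ell\rceil$, that contain an active time is at most $C(T/\ell)^\alpha$.*
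2. *For $v\le1\le o$, $\phi_v(\delta,o)\le Ce^{-\delta}o^{-1-\alpha}$. Given $\mathcal F_{s-1}$ with $s$ active, we have $\mathbb P(\delta_s>t)\le e^{1-t}$ and $\mathbb E[m_s\wedge t]\le Ct^{1-\alpha}$, and $v_{s^+}$ is stochastically larger than a uniform variable on $(0,1)$.*
3. *For $v\in[\frac12,1]$ and $\delta\le2$, $\phi_v(\delta,o)\ge c(1+o)^{-1-\alpha}$.*
4. *For $i\geq0$ let $\bar\phi_i=\sup\{\phi_v:2^{-i-1}<v\le2^{-i}\}$. Then $\int\bar\phi_i(\delta,o)\,do\le C_p2^{i\alpha}(1+2^{i\alpha}\delta)^{-p}$ for every $p>0$.*

*Proof.* By the arcsine law, $A_t/t$ is $\mathrm{Beta}(1-\alpha,\alpha)$ [4, Chapter III], so $\mathbb P(A_t\le b)\le C(b/t)^{1-\alpha}$. A block with an active time has $A_{i\ell}\le\ell$. This gives 1.

Parts 2 and 3 follow from the formula for $\phi_v$, together with $\mathbb P(D_\delta\le1)\le e^{1-\delta}$ and $\mathbb P(D_2\le\frac12)>0$. For the claim about $v_{s^+}$, note that $\phi_v$ decreases in $o$, so $v_{s^+}$ has an increasing density.

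For 4, scaling reduces the claim to $i=0$. The range $x\le\frac14$ contributes at most $Ce^{-\delta}(1+o)^{-1-\alpha}$ to $\phi_v$. The function $xg_1(x)$ is bounded and vanishes faster than any power at zero, so $g_\delta\le C_p(1+\delta)^{-p}$ on $[\frac14,1]$. That range therefore contributes at most $C_p(1+\delta)^{-p}\min\{o^{-\alpha},o^{-1-\alpha}\}$. ∎

Let $\tau_0<\tau_1<\cdots$ be consecutive active times. For integers $\ell,m\ge1$, call $\tau_2$ an *$(\ell,m)$-step* if

$$m_{\tau_1}\in[\ell,2\ell),\quad m_{\tau_2}\in[m,2m),\quad\delta_{\tau_2},\delta_{\tau_3}\in[1,2],\quad v_{\tau_2}\ge\tfrac12,\quad|X_{\tau_2}-X_{\tau_2-1}|\ge c_0,$$

where $c_0$ is a small constant. This event is decided before $\tau_4$, so successive trials can be started from $\tau_0,\tau_4,\tau_8,\dots$.

**Lemma A.5.** *Condition on $\mathcal F_{s-1}$, with $s=\tau_0$ active. Then $\mathbb P(\tau_n-\tau_0>t)\le Cnt^{-\alpha}$, and $\tau_2$ is an $(\ell,m)$-step with probability at least $c(\ell m)^{-\alpha}$.*

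*Proof.* For the first claim, apply Markov's inequality to $\sum_{i<n}(m_{\tau_i}\wedge t)$.

For the second, $v_{\tau_1}\ge\frac12$ with probability at least $\frac12$. If $k$ is active and $v_k\ge\frac12$, then by Lemma A.4(3) the event $\{\delta_k\in[1,2],\ m_k\in[t,2t),\ v_{k^+}\ge\frac12\}$ has conditional probability at least $ct^{-\alpha}$ for each integer $t\geq1$. Use this at $\tau_1,\tau_2,\tau_3$ with $t=\ell,m,1$. Given the clock, the displacement at $\tau_2$ has a bounded density by Lemma A.3. So its norm exceeds a small $c_0$ with probability at least $\frac12$. ∎

### A.3 What the Data Reveal About the Traps

The main estimate of this section says that there are few active times around which the data look constant.

For a sequence $y=(y_k)_{k\ge1}$ define the seminorm

$$\|y\|_{[i,j]}=\max\Big\{n^{-1/2}\Big|\sum_{u=0}^{n-1}(y_{k+u}-y_{k-1-u})\Big|:\ n\geq1,\ \ i\vee1\le k-n,\ \ k+n-1\le j\Big\},$$

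with $\max\emptyset=0$. It is unchanged if a constant is added to $y$ on $[i,j]$. Put $\kappa=\alpha/24$. Let $\Theta_k(\ell,m;y)$ be the least integer $\lambda\ge2$ such that, for integers $w$,

$$\|y\|_{[k-w,\,k-\lambda]}\le\lambda w^\kappa\quad(1\le w\le\ell),\qquad\|y\|_{[k+\lambda,\,k+w-1]}\le\lambda w^\kappa\quad(1\le w\le m). \tag{A.2}$$

We call these the backward and forward conditions. They weaken as $\lambda$ increases, and they are void when $\ell=1$ and $m=1$ respectively. The function $\Theta_k$ is even and subadditive in $y$. A union bound over the at most $w^2$ Gaussian sums in each window gives

$$\mathbb P(\Theta_k^\varepsilon\ge\lambda)\le Ce^{-c\lambda^2},\qquad\text{where }\Theta_k^\varepsilon=\Theta_k(\infty,\infty;\varepsilon). \tag{A.3}$$

If $|s-k|\le u$, inclusion of the windows gives

$$\Theta_s\big((\ell-u)\vee1,\,(m-u)\vee1;\,y\big)\le(1+u)\,\Theta_k(\ell,m;y). \tag{A.4}$$

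Note also that $(\ell-u)\vee1\ge\ell/(1+u)$.

**Lemma A.6.** *For integers $1\le\ell\le T$, $m\ge1$ and $\lambda\ge2$,*

$$\mathbb E\#\{s\le T\text{ active}:\ \Theta_s(\ell,m;X)\le\lambda\}\le C\lambda^{16}\Big(\frac T{\ell m}\Big)^\alpha.$$

*The same bound holds with $Y$ in place of $X$.*

*Proof.* Starting from an active time $\tau_0$, define

$$\mathcal V_n=\big\{\|X\|_{[\tau_0+\lambda,\,\tau_n-\lambda]}\le\lambda(\tau_n-\tau_0)^\kappa\big\}\in\mathcal F_{\tau_n-1}.$$

Let $n\ge8\lambda$. By Lemma A.5, $(\tau_n-\tau_0)^\kappa\le n^{1/8}$ except with probability $Cn^{-2}$. Take $t=\lceil4c_0^{-2}\lambda^2n^{1/4}\rceil$. At least $n/8$ trials for a $(t,t)$-step fit between $\tau_\lambda$ and $\tau_{n-\lambda}$. A success makes the seminorm at least $c_0\sqrt t>\lambda n^{1/8}$. Hence $\mathcal V_n$ has conditional probability at most $Cn^{-2}+\exp(-c\sqrt n/\lambda^4)$, and

$$\sum_{n\ge0}\mathbb P(\mathcal V_n\mid\mathcal F_{\tau_0-1})\le C\lambda^8. \tag{A.5}$$

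Suppose the forward condition holds at $s=\tau_0$. Then $\mathcal V_n$ holds whenever $\tau_n-\tau_0\le m$, and so $\sum_n1_{\mathcal V_n}(m_{\tau_n}\wedge m)\ge m$. By (A.5) and Lemma A.4(2), the forward condition has probability at most $C\lambda^8m^{-\alpha}$ given $\mathcal F_{s-1}$.

The backward condition at $s$ is $\mathcal F_{s-1}$-measurable. Let $\tau_0$ be the first active time in a block of length $\ell$. If $\tau_n$ lies in that block and satisfies the backward condition, then $\mathcal V_n$ holds. By (A.5) and Lemma A.4(1), the expected number of active $s\le T$ satisfying the backward condition is at most $C\lambda^8(T/\ell)^\alpha$. Multiplying the two bounds proves the claim for $X$.

For $Y$, use $\Theta_s(\ell,m;X)\le\Theta_s(\ell,m;Y)+\Theta_s^\varepsilon$. Then sum over the values of $\Theta^\varepsilon_s$, using (A.3) and the independence of $\varepsilon$ and the latent process. ∎

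We now define a proxy for the age that is computed from the data. Let $\widehat A_k$ be the least dyadic $\ell$ such that

$$\Theta_k(b,1;Y)>(b/\ell)^{\alpha/32}\quad\text{for all dyadic }b\in[\ell,k).$$

This is a function of $Y_{1:k-2}$.

**Lemma A.7.** *For $\ell>0$, dyadic $a$ and $\zeta\in(0,1]$,*

$$\mathbb E\#\{s\le T\text{ active}:\ \widehat A_s>\ell\}\le C(T/\ell)^\alpha, \tag{A.6}$$

$$\mathbb E\#\Big\{k\le T:\min_{k-2a<s\le k}\widehat A_s\le\ell\Big\}\le C_\zeta T^\alpha(a+a^\zeta\ell)^{1-\alpha}. \tag{A.7}$$

*Proof.* For $\ell<1$, (A.6) follows from Lemma A.4(1) and (A.7) is trivial. So let $\ell\geq1$. In (A.6) we may take $\ell$ dyadic. Lemma A.6 then bounds the left side by $C\sum_b(b/\ell)^{\alpha/2}(T/b)^\alpha$, where the sum is over dyadic $b\ge\ell$. This proves (A.6).

For (A.7), put $b_0=2a+a^\zeta\ell$. Times with $A_k<4b_0$ are counted by Lemma A.4(1). Otherwise $A_k\in[2b,4b)$ for a dyadic $b\ge b_0$. For each $s\in(k-2a,k]$ we then have $b<s$, and $X$ is constant on $[s-b,s]$. Thus $\widehat A_s\le\ell$ forces $\Theta_s^\varepsilon>(b/\ell)^{\alpha/32}$. By (A.3), given the clock, this happens for some such $s$ with probability at most $C_\zeta a(\ell/b)^{1/\zeta}\le C_\zeta a^\zeta\ell/b$. These times contribute at most

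$$C_\zeta\sum_{b\ge b_0}T^\alpha b^{1-\alpha}\,\frac{b_0}b\le C_\zeta T^\alpha b_0^{1-\alpha}.\qquad∎$$

For the lower bounds we must locate particular active times from the data. Put $w_T=\lceil(\log T)^4\rceil$ and $\mathcal I=(w_T,T/2]\cap\mathbb N$. Take $k\in\mathcal I$, integers $1\le\ell,m\le T/2$ and an integer $K\ge2$.

Let $H_k(\ell,m)$ be the event that $\delta_k\in[1,2]$ and that $k$ is the only active time in $(k-\ell,k+m)$. Its observable counterpart $\mathcal B_k(\ell,m)$ is the event that $\Theta_k(\ell,m;Y)\le K$ and

$$\sum_{j=0}^{w-1}|Y_{k+j}-Y_{k-1-j}|^2>2d\nu^2w+w^{3/4}\quad\text{for all dyadic }w\in[K,w_T]. \tag{A.8}$$

**Lemma A.8.** *With the arguments $(\ell,m)$ omitted,*

$$\sum_{k\in\mathcal I}\mathbb P(H_k)\le C\Big(\frac T{\ell m}\Big)^\alpha,\qquad\mathbb P(\mathcal B_k^c\mid H_k)\le CK^{-c},\qquad\sum_{k\in\mathcal I}\mathbb P(\mathcal B_k)\le C_K\Big(\frac T{\ell m}\Big)^\alpha.$$

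*Proof.* On $H_k$ we have $\Theta_k(\ell,m;X)=2$, so the first bound follows from Lemma A.6.

On $H_k$ we also have $\Theta_k(\ell,m;Y)\le\Theta_k^\varepsilon$. By (A.3), for the second bound it remains to check (A.8). By Lemma A.3, each term of $\Gamma=\sum_{j<w}|X_{k+j}-X_{k-1-j}|^2$ is below $4w^{-1/4}$ with conditional probability at most $Cw^{-c}$. Markov's inequality for the number of such terms gives $\Gamma\ge2w^{3/4}$, except with probability $Cw^{-c}$. Given $X$, the sum in (A.8) has mean $2d\nu^2w+\Gamma$ and variance at most $C(w+\Gamma)$. If $\Gamma\ge2w^{3/4}$, the inequality for $w$ therefore fails with probability at most $Cw^{-1/2}$. Now sum over dyadic $w\ge K$.

For the third bound, let $u$ be the distance from $k$ to the nearest active time. For $w\le u$, the sum in (A.8) involves only the noise. So $\mathcal B_k$ implies the event $\mathcal D_{k,u}$ that (A.8) holds with $\varepsilon$ in place of $Y$ for those $w$. A chi-square tail bound gives $\mathbb P(\mathcal D_{k,u})\le C_Ke^{-c\sqrt{u\wedge w_T}}$. Hence the times with $u\ge w_T$ contribute at most $C_K/T\le C_K(T/\ell m)^\alpha$.

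Now fix $u<w_T$ and $\lambda\geq2$. By Cauchy–Schwarz, the event $\mathcal D_{k,u}\cap\{\Theta_k^\varepsilon=\lambda\}$ has probability at most $C_Ke^{-c\sqrt u-c\lambda^2}$. It is independent of the latent process. On its intersection with $\mathcal B_k$ we have $\Theta_k(\ell,m;X)\le K+\lambda$. Apply (A.4) and Lemma A.6 at the active time $k\pm u$. The total contribution is at most

$$C_K\sum_{u,\lambda}e^{-c\sqrt u-c\lambda^2}(1+u)^{18}(K+\lambda)^{16}\Big(\frac T{\ell m}\Big)^\alpha\le C_K\Big(\frac T{\ell m}\Big)^\alpha.\qquad∎$$

### A.4 Upper Bounds

We treat the two simulators together, and write $N_T$ for the relevant threshold. Define exponents as follows.

| Simulator | $\gamma$ | $\beta$ |
|---|---|---|
| age, $d=1$ | $(1+\alpha)/2$ | $\gamma-\alpha$ |
| age, $d\ge2$ | $d/2$ | $\gamma-\alpha$ |
| overshoot | $1+\alpha+d/2$ | $d/2$ |

In each case $\gamma>\alpha$ and $\beta>0$. Fix $M$ with $d/M<\min\{1,\gamma-\alpha\}$, and set

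$$\Lambda=T\Big(\sum_{m\le T\text{ dyadic}}m^{\alpha(\gamma-1)}\Big)^{1/\alpha}.$$

Then $\Lambda$ is of order $T$, $T(\log T)^{1/\alpha}$ or $T^\gamma$ according as $\gamma<1$, $\gamma=1$ or $\gamma>1$. In every case $\Lambda\le CN_T$.

For $1\le n\le T$ let

$$\omega(n)=\sqrt{\log\big(e+\log\min\{n,T/n\}\big)}.$$

This function changes by a bounded factor when $n$ does. Put $Y_0=x_0$ and $\varepsilon_0=0$. For active $s\le T$ define $e_s=s^+\wedge(T+1)$ and

$$\rho_s=1+|X_s-Y_{s-1}|+\max_{1\le n\le e_s-s}\frac{|\varepsilon_s+\dots+\varepsilon_{s+n-1}|}{\sqrt n\,\omega(n)},\qquad m_s^*=(e_s-s)\Big(1+\frac1{\delta_{e_s}}\Big)\rho_s^M.$$

Here $1/\delta_{e_s}$ is read as zero if $e_s=T+1$. Thus $m_s^*$ is the length of the trap, inflated when the trap is atypical. For $K,K'\geq1$ let

$$E=\big\{m_s^*\le KT\ \text{ and }\ \widehat A_s\,(m_s^*)^\gamma\le K'\Lambda\ \text{ for every active }s\le T\big\}.$$

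Since $\varepsilon_j=Y_j-X_j$, this event is determined by $(\xi_{1:T},Y)$.

**Lemma A.9.** $\mathbb P(E^c)\le CK^{-\alpha}+C_K(K')^{-\alpha}$.

*Proof.* Let $s$ be active and put $\mathcal G_s=\mathcal F_{s-1}\vee\sigma(\varepsilon_{1:s-2})$. Then $\widehat A_s$ is $\mathcal G_s$-measurable. We first show that

$$\mathbb P(m_s^*\ge t\mid\mathcal G_s)\le Ct^{-\alpha}. \tag{A.9}$$

Let $\rho'$ be $1+|\varepsilon_{s-1}|$ plus the maximum in the definition of $\rho_s$, extended to all $n\le T$. It is independent of $\mathcal G_s$ and of the latent process. By the Gaussian maximal inequality on dyadic blocks, for large $x$,

$$\mathbb P(\rho'>x)\le C\sum_{a\le T\text{ dyadic}}e^{-cx^2\omega(a)^2}\le Ce^{-cx^2}.$$

We have $m_s^*\le m_s\Xi$, where

$$\Xi=(1+1/\delta_{s^+})(\rho'+|X_s-X_{s-1}|)^M\geq1.$$

Fix $p\in(\alpha,1)$. Given $\mathcal F_s$, the variable $\delta_{s^+}$ has the law of $v^\alpha L_1$ with $v=v_{s^+}$, and $L_1$ has a bounded density by Lemma A.4(4). Together with Lemma A.3, this gives

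$$\mathbb E[\Xi^p\mid\mathcal G_s,\delta_s,O_s]\le C(1+\delta_s)^Cv_{s^+}^{-\alpha}.$$

It follows that $\mathbb E[\Xi^p1\{m_s=j\}\mid\mathcal G_s]\le Cj^{-1-\alpha}$. For $j\ge2$ this uses the density bound in Lemma A.4(2). For $j=1$ it uses Hölder's inequality and the statements on $\delta_s$ and $v_{s^+}$ in the same part. The left side of (A.9) is therefore at most $C\sum_jj^{-1-\alpha}\min\{1,(j/t)^p\}\le Ct^{-\alpha}$.

The expected number of active times up to $T$ is at most $CT^\alpha$. So the first condition in $E$ fails with probability at most $CK^{-\alpha}$. For the second condition, split according to $m_s^*\in[m,2m)$ with $m\le KT$ dyadic. By (A.6) and (A.9), the remaining probability is at most

$$C\sum_{m\le KT}m^{-\alpha}\Big(\frac{Tm^\gamma}{K'\Lambda}\Big)^\alpha\le C_K(K')^{-\alpha}.\qquad∎$$

**Lemma A.10.** *For this event $E$, Lemma A.1 applies with $\mathsf S\le C_{K,K'}N_T$.*

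*Proof.* **Step 1: consequences of $E$.** Fix $k$, the data $y$ and a path $\xi_{1:k}$. Let $s\le k$ be its last active time, and let $a$ be the dyadic number with $a\le k-s+1<2a$. For a continuation of the path put

$$j=e_s-k\geq1,\qquad\delta=\delta_{k+j},\qquad\mu=(a\vee j)(1+1/\delta),$$

with $1/\delta=0$ if $k+j=T+1$. Since $e_s-s\ge a\vee j$, we have $\mu\rho_s^M\le m_s^*$.

Let $\bar m=\bar m_{k,a}$ be the largest dyadic $m\le KT$ such that

$$m^\gamma\min_{k-2a<s'\le k}\widehat A_{s'}\le K'\Lambda,$$

or zero if there is none. Let $\bar y$ be the mean of the $\lceil a/2\rceil$ observations preceding time $k$. Both $\bar m$ and $\bar y$ depend only on $a$ and $y_{1:k-1}$. On $E$,

$$a\le\bar m,\qquad\mu\le2\bar m,\qquad|X_k-\bar y|\le R:=C\omega(a)a^{-1/2}(\bar m/\mu)^{1/M}. \tag{A.10}$$

To see the last inequality, note that $a=1$ means $k=s$, so that $|X_k-\bar y|\le\rho_s$. If $a\ge2$, then $(a/2)(\bar y-X_k)$ is a difference of two of the partial sums in $\rho_s$. Their lengths are zero or comparable to $a$.

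**Step 2: the next active time.** Given $\xi_{1:k}$, the probability that the next active time is $k+j$ and that $v_{k+j}\in(2^{-i-1},2^{-i}]$ is at most $2^{-i}w_{a,j}$ for the age simulator, where

$$w_{a,j}=Ca^\alpha(a+j)^{-1-\alpha}.$$

This follows from (3.1) and $A_k\in(a-1,2a)$, with the trivial bound when $a=j=1$ and $i=0$. For the overshoot simulator we bound this probability by one.

So, for every path in class $a$, the joint density of $(j,\delta,O_{k+j})$ on $\{k+j\le T\}$ is at most $\psi_{a,j}(\delta,o)$. Here $\psi_{a,j}=w_{a,j}\sum_i2^{-i}\bar\phi_i$ for the age and $\psi_{a,j}=\sum_i\bar\phi_i$ for the overshoot. By Lemma A.4(4), for every $p\geq2$,

$$\int\psi_{a,j}(\delta,o)\,do\le C_p(1+\delta)^{-p}\chi(j,\delta),\qquad\chi=\begin{cases}w_{a,j}&\text{(age)},\\1+1/\delta&\text{(overshoot)}.\end{cases}$$

Let $\mathsf M$ be the measure on pairs $(j,\delta)$ with density $(1+\delta)^{-2}\chi$, plus an atom for the case $k+j=T+1$. Give the atom mass $C(a/(a\vee j))^\alpha$ for the age and mass one for the overshoot. This mass bounds the probability of that case. Direct summation gives, for $t\ge a$,

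$$\mathsf M(\mu\ge t)\le C(a/t)^\alpha\quad\text{(age)},\qquad\mathsf M(\mu\le t)\le Ct\quad\text{(overshoot)}. \tag{A.11}$$

The first bound uses $\int(1+1/\delta)^\alpha(1+\delta)^{-2}d\delta<\infty$.

**Step 3: the envelope.** By (A.10) and the Markov property at time $k+j$, on paths of class $a$ the function $h_k^{1_E}$ is at most

$$\sum_{j=1}^{T-k}\iiint1\{\mu\le2\bar m\}\,\psi_{a,j}(\delta,o)\sup_{|x-\bar y|\le R}\Big[\bar q_\delta(z-x)\prod_{i=k}^{k+j-1}G(x,y_i)\Big]\,p(y_{k+j:T}\mid z,o)\,dz\,do\,d\delta,$$

plus the corresponding term for the atom, which has no factors $\bar q_\delta$ and $p$. Here $p(\cdot\mid z,o)$ is the density of $Y_{k+j:T}$ given $(X_{k+j},O_{k+j})=(z,o)$. Call this bound $\bar h_{k,a}$, set it to zero if $a>\bar m$, and take $\bar h_k=\sum_{a\le T}\bar h_{k,a}$.

Integrating over $y_{k+j:T}$ removes $p$. Next cover the ball of radius $R$ by $C(1+R\sqrt{j+1/\delta})^d$ balls of radius $(j+1/\delta)^{-1/2}$. On a small ball with centre $x'$,

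$$\prod_iG(x,y_i)\le\prod_iG(x',y_i)\,\exp\Big\{\frac{|\sum_i(y_i-x')|}{\nu^2\sqrt j}\Big\},$$

and the right side has integral at most $C$ over $y_{k:k+j-1}$. The supremum of $\bar q_\delta(z-x)$ over the small ball has $z$-integral at most $C(1+\delta)^C$. This factor is absorbed by taking $p$ large in Step 2. Since $j+1/\delta\le\mu$ and $a\le\mu$, we obtain

$$\int\bar h_{k,a}\,dy_{k:T}\le C\omega(a)^d\int_{\mu\le2\bar m}\Big(\frac\mu a\Big)^{d/2}\Big(\frac{\bar m}\mu\Big)^{d/M}d\mathsf M\le C\omega(a)^da^{-\beta}\,\bar m^{\gamma-\alpha}. \tag{A.12}$$

For the last inequality, split $\mu$ into dyadic ranges and use (A.11) and the choice of $M$. In the age case we also use $d/2\le\gamma$.

**Step 4: summation.** Fix $0<\zeta<\min\{\beta,1\}$. By (A.7), for dyadic $m$,

$$\mathbb E\#\{k\le T:\bar m_{k,a}=m\}\le CT^\alpha\big(a+a^\zeta K'\Lambda m^{-\gamma}\big)^{1-\alpha}.$$

Sum (A.12) over $k$, over dyadic $a\le T$ and over dyadic $m\le KT$. This gives

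$$\mathsf S\le C_{K,K'}\Big(T^\gamma\sum_{a\le T}\omega(a)^da^{1-\alpha-\beta}+T^\alpha\Lambda^{1-\alpha}\sum_{m\le T}m^{\alpha(\gamma-1)}\sum_{a\le T}\omega(a)^da^{\zeta-\beta}\Big).$$

By the definition of $\omega$, the dyadic sum $\sum_{a\le T}\omega(a)^da^x$ is $O(1)$ for $x<0$ and $O(T^x)$ for $x>0$. For $x=0$ it is $O(\log T\,(\log\log T)^{d/2})$.

The second term in the bracket is therefore $O(\Lambda)$. For the age, the first term is $O(T)$ if $d=1$, $O(T\log T\log\log T)$ if $d=2$, and $O(T^{d/2})$ if $d\ge3$. Each of these is $O(N_T^{\rm age})$, because $\alpha<1$. For the overshoot, $x=1-\alpha-d/2$, and the three signs of $x$ give the three cases of $N_T^{\rm over}$. ∎

### A.5 Lower Bounds

Fix a small $\vartheta>0$. We use three families $\mathcal P$ of pairs $(\ell,m)$:

$$\mathcal P_1=\{(\lceil\vartheta T\rceil,1)\},\qquad\mathcal P_3=\{(1,\lceil\vartheta T\rceil)\},$$

$$\mathcal P_2=\big\{(\ell,\lceil\vartheta T(\log T)^{1/\alpha}/\ell\rceil):\ \ell\in[T^{1/3},T^{2/3}]\text{ dyadic}\big\}.$$

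For each family, $Q=\sum_{\mathcal P}(T/\ell m)^\alpha$ lies between $c\vartheta^{-\alpha}$ and $C\vartheta^{-\alpha}$.

Start from $\tau_0=1$, discard the first $w_T$ active times, and make $\lfloor T^\alpha/\sqrt Q\rfloor$ trials. Successes for different pairs in a family are disjoint events. So by Lemma A.5, each trial yields a step for some pair with conditional probability at least $cQT^{-\alpha}$. By the same lemma, the trials end before $T/2$ except with probability $C/\sqrt Q$. Hence

$$\mathbb P\big(\text{for some }(\ell,m)\in\mathcal P\text{ there is an }(\ell,m)\text{-step }s\text{ with }s,s^+\in\mathcal I\big)\ge1-C\vartheta^{\alpha/2}. \tag{A.13}$$

At such a step, both $H_s(\ell,m)$ and $H_{s^+}(m,1)$ hold.

**Lemma A.11.** *For every exact simulator, $\mathbb P(\max_{k\le T}r_k\le t_T)\to0$ whenever $t_T/N_T^{\rm age}\to0$.*

*Proof.* Use $\mathcal P_1$ if $d=1$, $\mathcal P_2$ if $d=2$, and $\mathcal P_3$ if $d\ge3$. Then $\ell m^{d/2}\ge c_\vartheta N_T^{\rm age}$ for every pair in the family. Let $\mathcal E_k(\ell,m)$ be the event that $\mathcal B_k(\ell,m)$ holds, no time in $(k-\ell,k)$ is active, $\delta_k\in[1,2]$, and

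$$\Big|X_k-\frac1m\sum_{j=k}^{k+m-1}Y_j\Big|\le\frac K{\sqrt m}.$$

This event is determined by $(X_{1:k},L_{1:k},Y)$. On $H_k$ the left side above is the norm of a mean of $m$ noise variables. Lemma A.8 therefore gives

$$\sum_{\mathcal P}\sum_{k\in\mathcal I}\mathbb P(H_k\setminus\mathcal E_k)\le CQK^{-c}.$$

Under $\eta_k$, the law of $(X_{1:k},L_{1:k})$ is its prior law reweighted by a function of $X_{1:k-1}$. It does not depend on the simulator, so we may compute $\eta_k(\mathcal E_k)$ with the age simulator. If no time in $(k-\ell,k)$ is active, then $A_{k-1}\ge\ell-1$. By (3.1), $k$ is then active with conditional probability at most $1/\ell$. Given a clock with $\delta_k\in[1,2]$, the density of $X_k$ is bounded. Hence

$$\eta_k(\mathcal E_k)\le C_K\,\ell^{-1}m^{-d/2}\,1_{\mathcal B_k}.$$

Combining (A.1), (A.13) and Lemma A.8, we find

$$\mathbb P\Big(\max_kr_k\le t_T\Big)\le C\vartheta^{\alpha/2}+C_\vartheta K^{-c}+C_{\vartheta,K}\,t_T/N_T^{\rm age}.$$

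Let $T\to\infty$, then $K\to\infty$, then $\vartheta\to0$. ∎

**Lemma A.12.** *For the overshoot simulator and every $\zeta>0$, there is $c_\zeta>0$ such that, for all large $T$,*

$$\mathbb P\Big(\sum_{k\le T}r_k1\{r_k\ge c_\zeta T\}\ge c_\zeta N_T^{\rm over}\Big)\ge1-\zeta.$$

*Proof.* **Step 1: entering a long trap.** Let $m=\lceil\vartheta T\rceil$, and let $s$ be the first $(1,m)$-step with $s,s^+\in\mathcal I$, if there is one. Put

$$\mathcal J=\{k\in\mathcal I:\mathcal B_k(m,1)\text{ holds}\}.$$

This set is a function of the data, and $\mathbb E|\mathcal J|\le C_{\vartheta,K}$ by Lemma A.8. Define

$$\mathcal E_k'=\mathcal E_k(1,m)\cap\big\{\lceil O_k\rceil\ge m,\ \ k+\lceil O_k\rceil\in\mathcal J,\ \ |\mathcal J|\le K'\big\}.$$

For this simulator, $\mathcal E'_k$ is determined by $(\xi_{1:k},Y)$. Lemmas A.3 and A.4(2) give

$$\eta_k(\mathcal E_k')\le C_KK'm^{-1-\alpha-d/2}\,1_{\mathcal B_k(1,m)}.$$

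Argue as in Lemma A.11, applying Lemma A.8 to both pairs $(1,m)$ and $(m,1)$. The probability that $s$ does not exist or that $r_s\le t$ is at most

$$C\vartheta^{\alpha/2}+C_\vartheta K^{-c}+C_{\vartheta,K}\big(1/K'+K'\,t\,T^{-1-\alpha-d/2}\big).$$

Choose $\vartheta$, $K$ and $K'$ in this order. With probability at least $1-\zeta/3$, the step $s$ exists and

$$r_s\ge c_\zeta T^{1+\alpha+d/2}. \tag{A.14}$$

This proves the lemma when $\alpha+d/2>1$. From now on $d=1$ and $\alpha\le\frac12$.

**Step 2: inside the trap.** For $1\le n<m$, the simulator moves deterministically from time $s$ to time $s+n$. The definition of $r_k$ therefore gives

$$r_{s+n}=r_s\,\frac{p(Y_{s:s+n-1}\mid Y_{1:s-1})}{\prod_{j=s}^{s+n-1}G(X_s,Y_j)}. \tag{A.15}$$

We bound the numerator from below. For $R\geq1$ let

$$J_k=\{O_{k-1}\le\tfrac12,\ |X_{k-1}-Y_{k-1}|\le R\},\qquad P_k=\mathbb P(J_k\mid Y_{1:k-1}).$$

On $J_k$ the time $k$ is active. Split according to whether $\widehat A_k>R$, and use (A.6) and (A.7) with $a=1$. This gives

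$$\sum_{k\le T}\mathbb P(J_k,\ P_k<1/R,\ m_k\ge m)\le Cm^{-\alpha}\big((T/R)^\alpha+R^{-1}T^\alpha R^{1-\alpha}\big)\le C_\vartheta R^{-\alpha}.$$

Consider also the three quantities

$$|\varepsilon_{k-1}|,\qquad|X_k-X_{k-1}|,\qquad\sup_nn^{-1}|\varepsilon_k+\dots+\varepsilon_{k+n-1}|.$$

By Lemmas A.3 and A.4, the expected number of active $k\le T$ with $m_k\ge m$ at which one of them exceeds $R$ is at most $C_\vartheta/R$. Recall that $v_s\ge\frac12$. So for large $R$, outside a further event of probability $\zeta/3$, we have $P_s\ge1/R$ and $|\bar Y_n-Y_{s-1}|\le3R$ for all $n<m$. Here $\bar Y_n$ is the mean of $Y_{s:s+n-1}$.

In the numerator of (A.15), keep only the latent paths that satisfy $J_s$, have $\delta_s\in[1,2]$ and $O_s>n$, and land within distance one of $\bar Y_n$. Lemmas A.3 and A.4(3) give

$$p(Y_{s:s+n-1}\mid Y_{1:s-1})\ge c_Rn^{-\alpha}\int_{|x-\bar Y_n|\le1}\prod_jG(x,Y_j)\,dx\ge c_Rn^{-\alpha-1/2}\prod_jG(\bar Y_n,Y_j).$$

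Put $S_n=(\varepsilon_s+\dots+\varepsilon_{s+n-1})/(\nu\sqrt n)$. Then $\prod_jG(\bar Y_n,Y_j)=e^{S_n^2/2}\prod_jG(X_s,Y_j)$. With (A.14) and (A.15), this yields

$$r_{s+n}\ge c_\zeta\,T^{3/2+\alpha}\,n^{-\alpha-1/2}\,e^{S_n^2/2},\qquad1\le n<m. \tag{A.16}$$

Every term is at least $c_\zeta T$, so their sum is at least $c_\zeta T^2$. This proves the lemma for $\alpha<\frac12$.

**Step 3: the critical case.** Let $\alpha=\frac12$. The time $s$ is determined by the latent process. Given that process, the $S_n$ are jointly Gaussian and standard, with correlation $\sqrt{n/n'}$ for $n\le n'$. Let

$$g(z)=e^{z^2/2}\,1\{z^2\le\tfrac12\log\log T\}.$$

Then $g\le(\log T)^{1/4}$ and $\mathbb E[g(S_n)]=c\sqrt{\log\log T}$.

Gebelein's inequality [11] states that the correlation between functions of two jointly Gaussian variables is at most the absolute correlation of the variables. It gives $\mathrm{Cov}(g(S_n),g(S_{n'}))\le\sqrt{n/n'}\,(\log T)^{1/2}$. So $\sum_{n<m}g(S_n)/n$ has variance at most $C(\log T)^{3/2}$, while its mean is at least $c\log T\sqrt{\log\log T}$. Chebyshev's inequality and (A.16) complete the proof. ∎

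### A.6 Proof of Theorem 4.1 and Corollary 4.1

*Proof of Theorem 4.1.* Suppose that $N/N_T\to\infty$ for the age or the overshoot simulator. Lemmas A.1, A.9 and A.10 give

$$\limsup_{T\to\infty}\mathbb P(|W-1|>2\zeta)\le\frac{CK^{-\alpha}+C_K(K')^{-\alpha}}\zeta+\frac1\lambda.$$

Let $K'$, $K$ and $\lambda$ tend to infinity in this order. This proves part 1 and the first half of part 3.

If $N/N_T^{\rm age}\to0$, apply Lemma A.11 with $t_T=\lambda N$ for any fixed $\lambda>M$. It shows that $\Sigma_M\to\infty$ for every exact simulator. If $N/N_T^{\rm over}\to0$, Lemma A.12 shows the same for the overshoot simulator. In both cases Lemma A.2 gives $W\to0$. ∎

*Proof of Corollary 4.1.* Let $\theta_\star$ be the parameter that generated the data. A draw from $\pi$ has the same joint law with $Y$ as $\theta_\star$. Abbreviate $\Pi=\Pi(\theta,\theta')$ and $\Pi'=\Pi(\theta',\theta)$.

The minimum in (2.2) differs from $\min\{\Pi,\Pi'\}$ by at most $\Pi|W_\theta-1|+\Pi'|W_{\theta'}-1|$. Hence

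$$\mathbb E|\mathsf{acc}_N-\mathsf{acc}|\le2\,\mathbb E|W_{\theta_\star}-1|=4\,\mathbb E(1-W_{\theta_\star})_+.$$

Above the threshold this tends to zero, by Theorem 4.1 and dominated convergence over the prior.

On the set $\{\Pi\ge\Pi'\}$, the minimum in (2.2) is at most $\Pi\,(\zeta+W_{\theta'}1\{W_\theta>\zeta\})$. By symmetry, conditional independence and unbiasedness,

$$\mathbb E[\mathsf{acc}_N]\le2\zeta+2\,\mathbb P(W_{\theta_\star}>\zeta).$$

Below the threshold the last probability tends to zero, and $\zeta>0$ is arbitrary. ∎

## References

1. Andrieu, C., Doucet, A. & Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. B* 72.
2. Aschermayr, P. & Kalogeropoulos, K. (2023). Sequential Bayesian learning for hidden semi-Markov models. arXiv:2301.10494.
3. Bérard, J., Del Moral, P. & Doucet, A. (2014). A lognormal central limit theorem for particle approximations of normalizing constants. *Electron. J. Probab.* 19.
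4. Bertoin, J. (1996). *Lévy Processes*. Cambridge University Press.
5. Biočić, I., Cedeño-Girón, D. E. & Toaldo, B. (2024). Sampling inverse subordinators and subdiffusions. arXiv:2412.15815.
6. Cérou, F., Del Moral, P. & Guyader, A. (2011). A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. H. Poincaré Probab. Statist.* 47.
7. Chatterjee, S. & Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.
8. Chopin, N. (2004). Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference. *Ann. Statist.* 32.
9. Del Moral, P. (2004). *Feynman–Kac Formulae*. Springer.
10. Dümbgen, L. & Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29.
11. Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Z. Angew. Math. Mech.* 21.
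12. Gilks, W. R. & Berzuini, C. (2001). Following a moving target: Monte Carlo inference for dynamic Bayesian models. *J. R. Stat. Soc. B* 63.
13. Godsill, S. J., Vermaak, J., Ng, W. & Li, J. F. (2007). Models and algorithms for tracking of maneuvering objects using variable rate particle filters. *Proc. IEEE* 95.
14. Judd, N. A. & Spanò, D. (2026). Subordinated Wright–Fisher priors. arXiv:2604.11363.
15. Kobayashi, K. (2011). Stochastic calculus for a time-changed semimartingale and the associated stochastic differential equations. *J. Theoret. Probab.* 24.
16. Magdziarz, M. (2009). Black–Scholes formula in subdiffusive regime. *J. Stat. Phys.* 136.
17. Meerschaert, M. M. & Straka, P. (2014). Semi-Markov approach to continuous time random walk limit processes. *Ann. Probab.* 42.
18. Menozzi, S., Pesce, A. & Zhang, X. (2021). Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. *J. Differential Equations* 272.
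19. Metzler, R. & Klafter, J. (2000). The random walk's guide to anomalous diffusion: a fractional dynamics approach. *Phys. Rep.* 339.
20. Shtarkov, Yu. M. (1987). Universal sequential coding of single messages. *Probl. Inf. Transm.* 23.
21. Whiteley, N. (2013). Stability properties of some particle filters. *Ann. Appl. Probab.* 23.
22. Zhao, K. & Jasra, A. (2026). Parameter estimation for partially observed time-changed SDEs. arXiv:2605.09880.
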